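# Proper efficient solutions of Minty vector variational inequalities: an existence condition and the sharp dimension for its necessity

Claude

*Autonomous unpublished manuscript*

**Abstract** Capătă proved that a generalized Minty vector variational inequality on a compact convex set has a Henig globally efficient solution when one scalarization of its operator is monotone. We examine how far this hypothesis can be weakened when the dilating cone is fixed. It is enough that the operator be monotone at each point for a scalarization depending on that point. For hemicontinuous operators with $m$ criteria on a domain of dimension at least $2m-1$, no further weakening is possible: if the condition fails, some problem with an affine perturbation on a polytope has no solution. The bound $2m-1$ is sharp for every solid convex cone in $\mathbb R^m$ with pointed closure, $m\ge2$. In each dimension from $2$ to $2m-2$ we construct a quadratic operator which violates the condition, although all its problems with lower semicontinuous cone-convex perturbations on compact convex sets are solvable.

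**Keywords** Minty vector variational inequality · Henig globally efficient solution · Scalarization · Generalized monotonicity

## 1 Introduction

Let $E$ be a real Hausdorff topological vector space and $Z$ a real topological vector space ordered by a convex cone $C$. Let $X\subseteq E$ be a nonempty convex set and let $F:X\to L(E,Z)$, where $L(E,Z)$ is the space of continuous linear maps. For a convex set $A\subseteq X$ and a map $q:A\to Z$, put
$$\varphi(a,b)=\langle F(b),b-a\rangle+q(b)-q(a).$$
The generalized Minty vector variational inequality is the problem
$$(MVI)\qquad \text{find }\bar a\in A\text{ such that }\varphi(\bar a,b)\notin -C\setminus\{0\}\quad\text{for all }b\in A.$$
A solution is *Henig globally efficient* if it remains a solution when $C$ is replaced by some pointed convex cone $K$ with $C\setminus\{0\}\subseteq\operatorname{int}K$.

Following the scalarization method of Gong [6], Capătă [2, Theorem 4] obtained such a solution under the following assumptions. The set $A$ is compact and convex, and $q$ is $K$-convex. For one continuous functional $e^*$ which is positive on $K\setminus\{0\}$, the function $e^*\circ q$ is lower semicontinuous and $F$ is *$e^*$-monotone*. The last condition means that $e^*(w(a,b))\ge0$ for all $a,b$, where
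$$w(a,b)=\langle F(b)-F(a),b-a\rangle .$$
It involves neither $q$ nor the choice of $A\subseteq X$. We ask for the weakest hypothesis on $F$ that gives a solution for all $A$ and $q$.

For $Z=\mathbb R$ the answer is known. John [7] showed that solvability on all compact convex subsets, with $q=0$, characterizes proper quasimonotonicity. Lassonde [8, Theorem 4 and Corollary 4.1] showed that solvability under all linear perturbations characterizes monotonicity, and that it suffices to test segments. For vector inequalities of differential type, Crespi, Ginchev and Rocca [3] related Minty solutions to increase along rays and to the underlying optimization problem. We know of no earlier converse to Capătă's theorem.

The vector case differs from the scalar one in two ways. The functional may depend on the point, and segments must be replaced by sets of dimension $2m-1$, where $m=\dim Z$.

Section 2 contains the existence theorem and its converse. The existence proof adapts the partition of unity argument of Debrunner and Flor [4], and its hypothesis is a vector condition of the diagonal convexity type studied in [11]. In Sect. 3 we show that the dimension $2m-1$ in the converse cannot be lowered. The converse and this lower bound are the main results. Section 4 gives applications to Henig solutions and to affine operators.

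We now fix the terminology. Throughout, $K\ne Z$ is a convex cone with nonempty interior, and $K^*$ is its positive dual cone. A pair $(A,q)$ is *admissible* if $A\subseteq X$ is nonempty, compact and convex, and $q:A\to Z$ is $K$-convex and $K$-lower semicontinuous. The latter means that for $a\in A$ and $k\in\operatorname{int}K$ we have $q(a')\in q(a)-k+\operatorname{int}K$ for all $a'\in A$ near $a$.

We say that $b$ *beats* $a$ if $\varphi(a,b)\in-\operatorname{int}K$. For an admissible pair, the points beaten by a given $b$ form an open subset of $A$. A point of $A$ beaten by no point of $A$ is a *$K$-solution*. If $C\setminus\{0\}\subseteq\operatorname{int}K$, every $K$-solution is Henig globally efficient, because $\operatorname{int}K\cup\{0\}$ is a pointed convex cone. Conversely, every Henig globally efficient solution is a $K$-solution for some such $K$. As in [2, Theorem 4], the cone $K$ is given in advance and does not vary with $(A,q)$.

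**Definition 1** The operator $F$ is said to be:

(i) *pointwise $K^*$-monotone* if for each $a\in X$ there is $e_a^*\in K^*\setminus\{0\}$ such that $e_a^*(w(a,b))\ge0$ for all $b\in X$;

(ii) *hemicontinuous* if $t\mapsto\langle F(a+t(b-a)),h\rangle$ is continuous at $0^+$ for all $a,b\in X$ and $h\in E$.

We use Eidelheit's separation theorem in the following form.

**Lemma 1** *For a nonempty set $D\subseteq Z$, some $e^*\in K^*\setminus\{0\}$ is nonnegative on $D$ if and only if $\operatorname{co}D\cap(-\operatorname{int}K)=\emptyset$.*

Pointwise $K^*$-monotonicity is strictly weaker than $e^*$-monotonicity for some $e^*\in K^*\setminus\{0\}$.

*Example 1* Let $X=[-\pi/2,\pi]$, $K=\mathbb R^2_+$ and $F(t)=(\sin t,-\cos t)$. The functional $(\cos\delta,\sin\delta)$ gives the scalarization $f_\delta(t)=\sin(t-\delta)$. No $f_\delta$ is nondecreasing on $X$, since $X$ has length greater than $\pi$. However, if $\delta$ is the point of $[0,\pi/2]$ nearest to $a$, then
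$$(f_\delta(b)-f_\delta(a))(b-a)\ge0\quad\text{for all }b\in X.$$
For $a\in[0,\pi/2]$ this follows from $|b-a|\le\pi$. For $a<0$ it holds because $\sin$ is increasing and nonpositive on $[-\pi/2,0]$ and nonnegative on $[0,\pi]$. The case $a>\pi/2$ is symmetric. Adding variables which $F$ ignores gives examples in every dimension.

## 2 Necessary and sufficient conditions for solutions of (MVI)

The existence theorem requires no continuity of $a\mapsto F(a)$. Although the functional in its hypothesis varies, the conclusion holds with a single functional.

**Theorem 1** *Let $F$ be pointwise $K^*$-monotone and let $(A,q)$ be admissible. Then there are $\bar a\in A$ and $e^*\in K^*\setminus\{0\}$ such that*
$$e^*(\varphi(\bar a,b))\ge0\quad\text{for all }b\in A. \tag{1}$$
*In particular, $\bar a$ is a $K$-solution.*

*Proof* For a finitely supported probability measure $\mu$ on $A$, put $\varphi(a,\mu)=\sum_b\mu(b)\varphi(a,b)$. The map $\varphi(\cdot,\mu)$ is a continuous affine map minus $q$. Hence
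$$U_\mu=\{a\in A\mid\varphi(a,\mu)\in-\operatorname{int}K\}$$
is open in $A$.

Suppose that the conclusion fails. By Lemma 1 these sets cover $A$. Choose a finite subcover $U_{\mu_1},\dots,U_{\mu_N}$ and a subordinate partition of unity $\chi_1,\dots,\chi_N$. Let $x_i$ be the barycenter of $\mu_i$. Brouwer's theorem on $\operatorname{co}\{x_1,\dots,x_N\}$ gives a point $a=\sum_i\chi_i(a)x_i$.

The measure $\mu=\sum_i\chi_i(a)\mu_i$ has barycenter $a$, and $\varphi(a,\mu)\in-\operatorname{int}K$. Since $\sum_b\mu(b)\langle F(a),b-a\rangle=0$ and $q$ is $K$-convex,
$$\sum_b\mu(b)w(a,b)=\varphi(a,\mu)-\Big(\sum_b\mu(b)q(b)-q(a)\Big)\in-\operatorname{int}K .$$
By Lemma 1, this contradicts the hypothesis at $a$. □

The proof uses the continuity of each $F(b)$ only on $A$. Taking for $K$ the half-space $\{z\mid e^*(z)\ge0\}$, we recover [2, Theorem 4].

The next lemma turns a failure of the hypothesis into an unsolvable problem. The dimension of a convex set is that of its affine hull.

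**Lemma 2** *Let $F$ be hemicontinuous. Suppose that $x,b_1,\dots,b_n\in X$ and a probability vector $\lambda\in\mathbb R^n$ satisfy*
$$\bar w:=\sum_{j=1}^n\lambda_jw(x,b_j)\in-\operatorname{int}K.$$
*If $\dim X\ge2n-1$, then there are a polytope $A\subseteq X$ of dimension $2n-1$ and an affine map $q:A\to Z$ for which $(MVI)$ has no $K$-solution.*

*Proof* Write $w_j=w(x,b_j)$, and let $e_1,\dots,e_n$ be the unit vectors. Consider the product of two simplices
$$P=\Big\{(\alpha,\mu)\in\mathbb R^n_+\times\mathbb R^n_+\ \Big|\ \sum_j\alpha_j\le1,\ \sum_j\mu_j=1\Big\},$$
which has dimension $2n-1$. For $p=(\alpha,\mu)$ define the affine maps
$$\pi(p)=x+\sum_j\alpha_j(b_j-x),$$
$$Q(p)=-\langle F(x),\pi(p)-x\rangle-\frac12\Big(\sum_j\alpha_j\Big)\bar w+n\sum_j\mu_jw_j .$$
Since $X$ contains a simplex of dimension $2n-1$, there is an injective affine map $\iota:P\to X$. For $\delta\in[0,1]$ put $\pi_\delta=(1-\delta)\pi+\delta\iota$, which maps $P$ into $X$, and
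$$\Phi_\delta(p,p')=\langle F(\pi_\delta(p')),\pi_\delta(p')-\pi_\delta(p)\rangle+Q(p')-Q(p).$$

We claim that for every $p=(\alpha,\mu)\in P$ there is $p'\in P$ with $\Phi_0(p,p')\in-\operatorname{int}K$. If $\alpha\ne0$, take $p'=(0,\mu)$. Then
$$\Phi_0(p,p')=\frac12\Big(\sum_j\alpha_j\Big)\bar w.$$
If $\alpha=0$, choose $j$ with $\mu_j\ge1/n$ and take $p'=(e_j,\ \mu+(\lambda-e_j)/n)\in P$. Then
$$\Phi_0(p,p')=w_j-\frac12\bar w+(\bar w-w_j)=\frac12\bar w .$$
This proves the claim.

Fix $p'$. All the vectors $\pi_\delta(p')-\pi_\delta(p)$ lie in one finite-dimensional subspace, and their coordinates in a basis depend continuously on $(\delta,p)$. Hemicontinuity, applied to the basis vectors, shows that $(\delta,p)\mapsto\Phi_\delta(p,p')$ is continuous at every point $(0,p)$. Thus the point $p'$ chosen for $p$ works on a neighborhood of $p$ for all small $\delta$. By compactness of $P$, the claim holds with $\Phi_\delta$ in place of $\Phi_0$ for all sufficiently small $\delta$.

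Some minor of order $2n-1$ of the linear part of $\pi_\delta$ is a polynomial in $\delta$ that does not vanish at $\delta=1$. So $\pi_\delta$ is injective for all but finitely many $\delta$. Choose a small such $\delta$, and set $A=\pi_\delta(P)$ and $q=Q\circ\pi_\delta^{-1}$. Then every point of $A$ is beaten. □

**Theorem 2** *Let $F$ be hemicontinuous. Suppose that $X$ is infinite-dimensional, or that $Z=\mathbb R^m$ and $\dim X\ge2m-1$. The following statements are equivalent:*

(i) *$F$ is pointwise $K^*$-monotone;*

(ii) *for every admissible pair, (1) holds for some $\bar a\in A$ and $e^*\in K^*\setminus\{0\}$;*

(iii) *for every admissible pair, $(MVI)$ has a $K$-solution;*

(iv) *$(MVI)$ has a $K$-solution whenever $A\subseteq X$ is a nonempty polytope and $q$ is affine.*

*Proof* Theorem 1 gives (i)⇒(ii), and (ii)⇒(iii)⇒(iv) are immediate. If (i) fails, Lemma 1 gives $x,b_1,\dots,b_n$ and $\lambda$ as in Lemma 2. When $Z=\mathbb R^m$, Carathéodory's theorem for cones allows us to take $n\le m$, after rescaling the coefficients. In both cases $\dim X\ge2n-1$, so (iv) fails by Lemma 2. □

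## 3 Sharpness of the dimension bound

The second simplex in Lemma 2 adds $n-1$ dimensions beyond those needed to contain $x,b_1,\dots,b_n$. We now show that in general none of them can be saved, even with nonlinear perturbations $q$.

**Theorem 3** *Let $Z=\mathbb R^m$ with $m\ge2$, let $\operatorname{cl}K$ be pointed, and let $k_0\in\operatorname{int}K$. Let $d\ge2$ and $n=\min\{d,m\}$. There is a polynomial operator $F$ of degree two on $X=[0,1]^d$ such that:*

(i) *$\sum_{j=1}^nw(0,e_j)$ is a negative multiple of $k_0$, so $F$ is not pointwise $K^*$-monotone;*

(ii) *$(MVI)$ has a $K$-solution for every admissible pair $(A,q)$ with $\dim A\le2n-2$.*

We first treat the Lorentz cone
$$L=\{(t,\zeta)\in\mathbb R\times\mathbb R^{n-1}\mid|\zeta|\le t\},$$
where $|\cdot|$ is the Euclidean norm. For $|v|\le1$, the functional $u_v(t,\zeta)=t+v\cdot\zeta$ belongs to $L^*\setminus\{0\}$.

Let $p_1,\dots,p_n\in\mathbb R^{n-1}$ be the vertices of a regular simplex, normalized so that
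$$|p_j|=1,\qquad\sum_jp_j=0,\qquad p_i\cdot p_j=-\frac1{n-1}\quad(i\ne j).$$
As $0$ is interior to this simplex, there is $\kappa=\kappa(n)\in(0,1]$ with
$$\max_i\nu\cdot p_i\ge\kappa|\nu|\quad\text{for all }\nu\in\mathbb R^{n-1}. \tag{2}$$

Below, the indices $i,j,k$ range over $\{1,\dots,n\}$. For $\varepsilon>0$, $a\in[0,1]^d$ and $h\in\mathbb R^d$, define
$$g_j(a)=\sum_{k\ne j}(2a_ja_k-a_k^2),$$
$$\langle F_\varepsilon(a),h\rangle=\sum_jh_j\big(g_j(a)+\varepsilon(a_j-2a_j^2),\ a_j^2p_j\big).$$
For this operator $w(0,e_j)=(-\varepsilon,p_j)$, and hence
$$\sum_jw(0,e_j)=(-n\varepsilon,0). \tag{3}$$

**Proposition 1** *Let $d\ge n\ge2$, and let $\varepsilon>0$ be sufficiently small, depending only on $n$. Then $(MVI)$ for $F_\varepsilon$ has an $L$-solution whenever $A\subseteq[0,1]^d$ is nonempty, compact and convex, $\dim A\le2n-2$, and $q$ is continuous and $L$-convex.*

*Proof* Suppose that every point of $A$ is beaten. We shall find $2n$ affinely independent points in $A$. All constants implied by $O(\cdot)$, and all smallness requirements on $\varepsilon$, depend only on $n$. In particular, they do not depend on $A$ or $q$. Put $\tau=\sqrt\varepsilon$ and $y(a)=(a_1,\dots,a_n)$.

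For $|v|\le1$, call $a\in A$ a *$v$-point* if
$$u_v\big(\langle F_\varepsilon(a),b-a\rangle+q(b)-q(a)\big)\ge0\quad\text{for all }b\in A. \tag{4}$$
We need two facts about such points.

First, for every continuous map $v(\cdot)$ from $A$ to the unit ball, some $a\in A$ is a $v(a)$-point. Indeed, with $v=v(a)$, the left side of (4) is continuous in $a$, convex in $b$, and zero for $a=b$. By Ky Fan's inequality [5], any such function on a compact convex set is nonnegative for some $a$ and all $b$.

Second, if $a$ is a $v$-point and $b$ beats $a$, then for some $j$,
$$\varepsilon+\sum_{k\ne j}(a_k+b_k)<(a_j+b_j)(2\varepsilon-v\cdot p_j),\quad\text{and in particular}\quad v\cdot p_j<2\varepsilon. \tag{5}$$
To see this, put $h=b-a$ and $\sigma=a+b$. We have
$$g_j(b)-g_j(a)=\sum_{k\ne j}\big(h_j\sigma_k+h_k(\sigma_j-\sigma_k)\big).$$
Multiply by $h_j$ and sum over $j$. The terms $h_jh_k(\sigma_j-\sigma_k)$ cancel in pairs, and we obtain
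$$u_v(w(a,b))=\sum_jh_j^2\Big[\varepsilon+\sum_{k\ne j}\sigma_k-\sigma_j(2\varepsilon-v\cdot p_j)\Big].$$
By (4), $u_v(w(a,b))\le u_v(\varphi(a,b))<0$. So one of the brackets is negative, which is (5).

*Step 1: a point near the origin and a point near each axis.* Put $\rho=2(n-1)\varepsilon$. Let $D_j$ be the set of those $a\in A$ for which there are $v$ with $|v|\le\rho$ and $b\in A$ such that
$$a\text{ is a }v\text{-point},\qquad\varphi(a,b)\in-L,\qquad\varepsilon+\sum_{k\ne j}(a_k+b_k)\le2n\varepsilon(a_j+b_j). \tag{6}$$
Each $D_j$ is compact, being the projection of a compact set of triples $(a,b,v)$.

Suppose that $\bigcap_jD_j=\emptyset$. Take a continuous partition of unity $(\chi_i)$ on $A$ with $\chi_i=0$ on $D_i$, and put
$$v(a)=-\rho\sum_i\chi_i(a)p_i.$$
Then $|v(a)|\le\rho$, and $v(a)\cdot p_j=2\varepsilon$ for $a\in D_j$. Let $a$ be a $v(a)$-point, let $b$ beat it, and take $j$ from (5). Since $2\varepsilon+\rho=2n\varepsilon$, we get both $a\in D_j$ and $v(a)\cdot p_j<2\varepsilon$. This is a contradiction.

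Hence there is $a^0\in\bigcap_jD_j$. Fix $v^0$ with $|v^0|\le\rho\le1/2$ such that $a^0$ is a $v^0$-point. For each $j$, choose $b^j$ satisfying the last two conditions of (6) with $a=a^0$. They give
$$a^0_j+b^j_j\ge\frac1{2n},\qquad a^0_k+b^j_k\le4n\varepsilon\quad(k\ne j).$$
Put $\beta_j=b^j_j$. Since $n\ge2$, for small $\varepsilon$ we have
$$y(a^0)=O(\varepsilon),\qquad y(b^j)=\beta_je_j+O(\varepsilon),\qquad\frac1{3n}\le\beta_j\le1. \tag{7}$$

Subtracting a constant from $q$, assume that $q(a^0)=0$. Let $s=u_{v^0}\circ q$, and let $r:A\to\mathbb R^{n-1}$ be the second component of $q$. Since $F_\varepsilon(a^0)=O(\varepsilon)$, relation (4) at $a^0$ gives
$$s(b)\ge-O(\varepsilon)\quad\text{for all }b\in A. \tag{8}$$
By (7),
$$\varphi(a^0,b^j)=(0,\beta_j^3p_j)+q(b^j)+O(\varepsilon).$$
Thus $u_{v^0}(\varphi(a^0,b^j))\ge-O(\varepsilon)$ by (8). On the other hand,
$$u_{v^0}(t,\zeta)\ge t/2\ge|\zeta|/2\quad\text{for }(t,\zeta)\in L. \tag{9}$$
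Applying (9) to $-\varphi(a^0,b^j)\in L$, we find $\varphi(a^0,b^j)=O(\varepsilon)$. Therefore
$$s(b^j)=O(\varepsilon),\qquad r(b^j)=-\beta_j^3p_j+O(\varepsilon). \tag{10}$$

*Step 2: further points with $y$ near the origin.* Put $\gamma=\kappa/(3n)^3$. We claim that for each unit vector $\xi\in\mathbb R^{n-1}$ there is $a\in A$ with
$$y(a)=O(\sqrt\tau),\qquad s(a)=O(\tau),\qquad|r(a)|\le2,\qquad\xi\cdot r(a)\le-\gamma/4. \tag{11}$$

Define
$$\nu(a)=\frac{r(a)+\xi}{\max\{1,|r(a)+\xi|\}},\qquad v(a)=v^0+\tau\nu(a).$$
Let $a$ be a $v(a)$-point, and write $\nu=\nu(a)$ and $v=v(a)$. Note that $v=O(\tau)$. Since $a$ is beaten, (5) gives an index $j$ such that
$$\nu\cdot p_j<2n\tau,\qquad a_k=O(\tau)\quad(k\ne j).$$
There is an index $i\ne j$ with
$$\nu\cdot p_i\ge\kappa|\nu|-O(\tau). \tag{12}$$
This is clear if the maximum in (2) is attained at an index other than $j$. Otherwise $|\nu|=O(\tau)$, and any $i\ne j$ will do.

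We test (4) with $b=b^i$. Using $2a_ia_k\le2a_i^2+a_k^2/2$ and $a_i^2=O(\varepsilon)$, we have
$$g_i(a)\le-\tfrac12|y(a)|^2+O(\varepsilon).$$
Also $\sum_ka_kg_k(a)=\sum_{k\ne l}a_k^2a_l\ge0$, where $k,l\le n$. Hence, by (7) and for small $\varepsilon$,
$$\begin{aligned}u_v(\langle F_\varepsilon(a),b^i-a\rangle)&=\beta_ig_i(a)-\sum_ka_kg_k(a)+O(\tau)|y(a)|^2+O(\varepsilon)\\&\le-\frac{|y(a)|^2}{7n}+O(\varepsilon).\end{aligned}$$
Moreover $u_v\circ q=s+\tau\,\nu\cdot r$. So (10) and (12) give
$$u_v(q(b^i)-q(a))\le-\tau\gamma|\nu|-s(a)-\tau\,\nu\cdot r(a)+O(\varepsilon).$$
Inserting both estimates into (4), we obtain
$$\frac{|y(a)|^2}{7n}+s(a)+\tau\big(\nu\cdot r(a)+\gamma|\nu|\big)\le O(\varepsilon). \tag{13}$$
Together with (8), this implies
$$\nu\cdot r(a)+\gamma|\nu|\le O(\tau). \tag{14}$$

If $|r(a)+\xi|\ge1$, then $|\nu|=1$ and $\nu\cdot r(a)=|r(a)+\xi|-\nu\cdot\xi\ge0$. This contradicts (14) for small $\varepsilon$. Consequently $\nu=r(a)+\xi$ and $|r(a)|\le2$, and (14) becomes
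$$\xi\cdot r(a)\le-|r(a)|^2-\gamma|r(a)+\xi|+O(\tau).$$
One of $|r(a)|$ and $|r(a)+\xi|$ is at least $1/2$, and $\gamma\le1/2$. So the right side is at most $-\gamma/2+O(\tau)\le-\gamma/4$. Finally, (13) now yields $|y(a)|^2/(7n)+s(a)\le O(\tau)$. With (8), this proves (11).

*Step 3: affine independence.* Apply Step 2 successively to obtain points $c^1,\dots,c^{n-1}$, choosing $\xi$ orthogonal to $r(c^1),\dots,r(c^{l-1})$ at stage $l$. Each $r(c^l)$ has norm at most $2$ and lies at distance at least $\gamma/4$ from the span of its predecessors. The matrix $M$ with these columns therefore satisfies
$$|\det M|\ge(\gamma/4)^{n-1},\qquad\|M^{-1}\|=O(1). \tag{15}$$

Suppose that the family $a^0,b^1,\dots,b^n,c^1,\dots,c^{n-1}$ is affinely dependent. Let $x$ run over its $2n$ members, and choose coefficients with
$$\sum_x\lambda_x=0,\qquad\sum_x\lambda_xx=0,\qquad\sum_x|\lambda_x|=2.$$
The positive and negative parts $\lambda^+,\lambda^-$ are probability vectors with a common barycenter $\bar x\in A$. By $L$-convexity,
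$$z^\pm:=\sum_x\lambda^\pm_xq(x)-q(\bar x)\in L.$$
Relations (8), (10) and (11) give $u_{v^0}(z^\pm)\le O(\tau)$. So $z^\pm=O(\tau)$ by (9). Subtracting second components, we get
$$\sum_x\lambda_xr(x)=O(\tau). \tag{16}$$

By (7) and (11), the $j$th coordinate of $\sum_x\lambda_xx=0$ gives $\lambda_{b^j}=O(\sqrt\tau)$. Since $r(a^0)=0$ and $r(b^j)=O(1)$, relations (15) and (16) then give $\lambda_{c^l}=O(\sqrt\tau)$. Finally, $\sum_x\lambda_x=0$ gives $\lambda_{a^0}=O(\sqrt\tau)$. For small $\varepsilon$ this contradicts $\sum_x|\lambda_x|=2$.

Thus $A$ contains $2n$ affinely independent points, contrary to $\dim A\le2n-2$. □

*Proof of Theorem 3* Since $\operatorname{cl}K$ is pointed, there is $z_0^*\in\operatorname{int}K^*$ with $z_0^*(k_0)=1$. Choose linearly independent functionals $z_1^*,\dots,z_{n-1}^*$ vanishing at $k_0$, so small that
$$z_0^*+\sum_{l=1}^{n-1}v_lz_l^*\in K^*\quad\text{whenever }|v|\le1.$$
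The map $T=(z_0^*,\dots,z_{n-1}^*):\mathbb R^m\to\mathbb R^n$ is onto and satisfies $Tk_0=(1,0)$ and $T(K)\subseteq L$. Being open, it maps $\operatorname{int}K$ into $\operatorname{int}L$.

Let $R$ be a linear right inverse of $T$ with $R(1,0)=k_0$. Take $\varepsilon$ as in Proposition 1 and put $F(a)=R\circ F_\varepsilon(a)$. Statement (i) follows from (3).

Suppose that an admissible pair $(A,q)$ with $\dim A\le2n-2$ has no $K$-solution. By compactness, finitely many points suffice to beat all points of $A$. Their convex hull $A'$ is a polytope on which the problem again has no $K$-solution.

For $z^*\in K^*$, the function $z^*\circ q$ is convex and lower semicontinuous. A finite convex function on a polytope is upper semicontinuous [10, Theorem 10.2]. Since $K^*$ spans the dual space, $q$ is continuous on $A'$.

Thus $T\circ q$ is continuous and $L$-convex on $A'$. Applying $T$ to the relations $\varphi(a,b)\in-\operatorname{int}K$ shows that the problem for $F_\varepsilon$ and $(A',T\circ q)$ has no $L$-solution. This contradicts Proposition 1. □

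**Corollary 1** *Let $Z=\mathbb R^m$, let $\operatorname{cl}K$ be pointed, and let $m,d\ge2$. The implication (iii)⇒(i) of Theorem 2 holds for all hemicontinuous operators on all $d$-dimensional convex sets if and only if $d\ge2m-1$.*

*Proof* Sufficiency is Theorem 2. If $2\le d\le2m-2$, then $d\le2\min\{d,m\}-2$. So Theorem 3(ii) covers every admissible pair. □

For $d\ge2m-1$, Theorem 3 shows that the sets $A$ in Theorem 2 cannot be restricted to dimension at most $2m-2$.

## 4 Applications to Henig solutions and affine operators

We first express the results in terms of the ordering cone $C$.

**Corollary 2** *Let $C\subseteq\mathbb R^m$, $m\ge2$, be a closed, pointed, solid convex cone. Consider the following property of $F$:*

(H) *$(MVI)$ has a Henig globally efficient solution for every nonempty compact convex $A\subseteq X$ and every $C$-convex, $C$-lower semicontinuous $q$.*

*If $F$ is hemicontinuous and $\dim X\ge2m-1$, then (H) implies that $F$ is pointwise $C^*$-monotone. For each $d$ with $2\le d\le2m-2$, some quadratic operator on $[0,1]^d$ has property (H) and is not pointwise $C^*$-monotone.*

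*Proof* Henig globally efficient solutions are $C$-solutions, so the first statement follows from Theorem 2 with $K=C$.

For the second, choose a closed pointed convex cone $K$ with $C\setminus\{0\}\subseteq\operatorname{int}K$, and apply Theorem 3 with $k_0\in\operatorname{int}C$. Every pair in (H) is admissible for $K$, and its $K$-solutions are Henig globally efficient. By Theorem 3(i), no nonzero element of $C^*$ is nonnegative on all the vectors $w(0,e_j)$. □

For affine operators a smaller dimension suffices for the converse, and solvability forces a single monotone scalarization, as assumed in [2]. The proof uses the rank reduction of Barvinok [1] and Pataki [9].

**Corollary 3** *Let $Z=\mathbb R^m$, and let $F$ be the restriction to $X$ of an affine map $E\to L(E,Z)$. Let $\ell$ be the largest integer with $\ell(\ell+1)/2\le m$, and suppose that $\dim X\ge2\ell-1$. Then $(MVI)$ has a $K$-solution for every admissible pair if and only if $F$ is $e^*$-monotone for some $e^*\in K^*\setminus\{0\}$.*

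*Proof* Sufficiency follows from Theorem 1. For necessity, write $w(a,b)=B(b-a,b-a)$, where $B$ is symmetric and bilinear. If no such $e^*$ exists, Lemma 1 gives $h_1,\dots,h_n\in\operatorname{span}(X-X)$ with
$$\sum_{j=1}^nB(h_j,h_j)\in-\operatorname{int}K.$$
Take $n$ minimal.

If $n(n+1)/2>m$, there is a nonzero symmetric matrix $S$ with $\sum_{i,j}S_{ij}B(h_i,h_j)=0$. After multiplying $S$ by a suitable real number, $I-S$ is positive semidefinite and singular. Write $I-S=GG^{\mathsf T}$, where $G$ has $n-1$ columns. The $n-1$ vectors $h'_l=\sum_jG_{jl}h_j$ give the same sum, contrary to minimality. Hence $n\le\ell$.

Choose a polytope in $X$ whose direction space contains all the $h_j$, and a point $x$ in its relative interior. For small $t>0$, Lemma 2 applies with $b_j=x+th_j$ and $\lambda_j=1/n$. It yields an admissible pair without a $K$-solution. □

Corollary 3 applies in every positive dimension for two criteria, and from dimension three on for up to five criteria. We do not claim that its bound $2\ell-1$ is optimal. Since $2\ell-1<\sqrt{8m}$, it does show that for large $m$ the quadratic operator of Theorem 3, with $d=2m-2$, cannot be replaced by an affine one.
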